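\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\title{\bf Survival analysis when a binary covariate is never measured: identification through a proportional hazards calibration model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary exposure that is absent at baseline and starts at an unknown time is usually tracked by occasional questionnaires. Nevo, Hamada, Ogino and Wang analyze such data with one proportional hazards model for death and another, the calibration model, for the start of exposure. We ask whether the questionnaires are needed once both models are assumed. We consider a nonzero exposure effect, independent censoring, and baseline hazards that are continuous and positive but otherwise unspecified. Death times and baseline covariates identify both models if three covariate values share a relative risk of death and have distinct relative risks of exposure. Two such values need not identify even the sign of the effect. If the calibration covariate is scalar, three values also identify a continuous time-varying effect that vanishes on no interval. When no relative risk is shared, any seven distinct pairs of relative risks identify a constant effect, except in one explicit family with exactly two solutions. In the three-value setting with a constant effect, bounded covariates, Lipschitz baselines and a nondegeneracy condition, we construct a $\sqrt n$-consistent, semiparametrically efficient estimator that uses no exposure data.
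\end{abstract}

\noindent{\it Keywords:} Proportional Hazards; Identifiability; Illness-death Model; Latent Exposure; Semiparametric Efficiency.

\section{Introduction}

Fitting the proportional hazards (PH) model of \cite{cox} with a time-dependent covariate ordinarily requires the value of that covariate throughout follow-up. We consider a binary covariate that starts at zero and switches permanently to one at a random time. \cite{nevo} studied such a covariate, aspirin use after surgery for colorectal cancer, which was recorded in biennial questionnaires. They fitted a PH calibration model for the switching time to the questionnaires and inserted the fitted probabilities into a partial likelihood. Their estimators converge to limits that may differ from the true effect, and they asked which assumptions would permit consistent estimation.

One feature of their analysis suggests a different question. Of the 1,371 participants, 113 returned no questionnaire after diagnosis. They were retained because the calibration model, fitted to the others, predicts their exposure from baseline covariates. What if \emph{nobody} had returned a questionnaire? The first stage would have no data. Still, groups that start the exposure at different rates have different survival curves. The question is whether those curves can distinguish a rare exposure with a large effect from a common exposure with a small one, when neither baseline hazard is known.

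Methods for interval-censored change times \citep{goggins}, sparse longitudinal covariates \citep{cao} and intermittently observed multistate processes \citep{boruvka,gu} all use measurements of the covariate or state. The closest work we know with a wholly unobserved intermediate event is \cite{rice}, where the latent event must precede the terminal one and the two are linked through a common baseline hazard. With constant hazards, our survival time has a two-phase Coxian distribution, whose representation is known not to be unique \citep{cumani,rizk}. The idea that covariate variation can reveal latent structure in a duration model goes back to \cite{elbers}. There the latent variable is a time-constant frailty independent of the covariates, whereas ours changes over time and depends on them. Recently, \cite{tedesco} used an excluded covariate to identify a model for dependent censoring in which the type of event is observed. The frailty literature also shows that identification does not settle whether $\sqrt n$ estimation is possible \citep{hahn,ridder}.

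In this paper we leave the two baseline hazards unspecified and unrelated, assuming that they are continuous and positive. We have three main results, each for a nonzero exposure effect. First, three groups that differ only in their rate of starting the exposure identify the entire model, and two groups do not in general. Second, when there are no such groups but at least seven distinct pairs of relative risks, we determine exactly when a constant effect is identified. The only obstruction is the Coxian one, after a change of time scale. Third, in the three-group setting and under further regularity conditions, the effect has positive Fisher information and can be estimated efficiently at the $\sqrt n$ rate. To our knowledge, no such results were available for a never-observed exposure with unrelated baseline hazards.

Section~\ref{Sec:Model} defines the models. Section~\ref{Sec:Ident} presents the identification results and Section~\ref{Sec:Asy} the estimator. Section~\ref{Sec:Conc} discusses limitations. All proofs are in the Appendix.

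\section{The main model and the calibration model}
\label{Sec:Model}

Let $T$ be the time of death, $V$ the time at which exposure starts, and $X(t)=I\{t\ge V\}$. Let $W=(Z,Q)$ be baseline covariates with support $\mathcal W$. The vectors $Z$ and $Q$ may overlap, and $Z$ may be absent. For $w=(z,q)$, write
\[
g=\exp(\gamma^Tz),\qquad r=\exp(\psi^Tq).
\]
We call $(r,g)$ the \emph{risk profile} of $w$. The \emph{calibration model} states that the hazard of $V$ given $W=w$ is $a(t)r$. The \emph{main model} states that the hazard of $T$ given $V$ and $W=w$ is
\[
\lambda(t)\,g\exp\{\beta X(t)\}.
\]
These are the two models of \cite{nevo}, without a spline form for the calibration baseline. Put $\Lambda(t)=\int_0^t\lambda$ and $A(t)=\int_0^ta$, and let $\mu=\lambda e^{\beta}$ be the baseline hazard of the exposed. In Theorem~\ref{Thm:Three} we allow $\beta$ to depend on $t$. When it is constant, we write $\theta=e^\beta$ and $\kappa=\theta-1$.

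Let $C$ be a censoring time and $\tau$ the end of the study. We observe only $W$, $\min(T,C,\tau)$ and $I\{T\le\min(C,\tau)\}$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The functions $\lambda,\mu,a$ are continuous and strictly positive on $[0,\tau]$.
\item[(A2)] Given $W$, $C$ is independent of $(V,T)$, and $P(C\ge\tau\mid W)$ is bounded away from zero. Neither $Z$ nor $Q$ is concentrated on a hyperplane.
\end{itemize}
Let $S(t\mid w)$, $h(t\mid w)$ and $H(t\mid w)$ be the survival function, hazard and cumulative hazard of $T$ given $W=w$. Two parameter values satisfying (A1) are \emph{equivalent} if they give the same $h$ on $[0,\tau]\times\mathcal W$. By (A2) and continuity, this happens exactly when they give the same distribution of the observed data. A tilde marks quantities belonging to the second parameter value.

The probability of being alive and unexposed at time $t$ is $e^{-g\Lambda(t)-rA(t)}$. Adding the death rates from the two exposure states gives
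\begin{equation}
\label{Eq:ODE}
S'+g\mu S=g(\mu-\lambda)e^{-g\Lambda-rA},\qquad S(0)=1.
\end{equation}
Integrating over the value of $V$ shows that the odds of exposure among survivors are
\begin{equation}
\label{Eq:Odds}
\omega(t;r,g)=r\int_0^t a(v)\exp\Big\{r[A(t)-A(v)]-g\int_v^t(\mu-\lambda)\Big\}\,dv .
\end{equation}
The observable hazard, which is the induced hazard of \cite{prentice}, is therefore given by
\begin{equation}
\label{Eq:Haz}
\frac hg=\mu-\frac{\mu-\lambda}{1+\omega}.
\end{equation}

\section{Identification without questionnaires}
\label{Sec:Ident}

\subsection{Three groups}

We first consider groups that differ only in how quickly they start the exposure.
\begin{itemize}
\item[(A3)] There are $w_1,w_2,w_3\in\mathcal W$ with the same value of $g$ and with $r_1<r_2<r_3$.
\end{itemize}
This holds if, in some stratum of $Z$, the index $\psi^TQ$ takes at least three values. It also holds if two covariates range over an open set and enter the two models with linearly independent coefficient vectors. The analyst need not know the three points or the numbers $r_j$.

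\begin{theorem}
\label{Thm:Three}
Assume (A1)--(A3), and let $\beta(t)$ be nonzero on a dense subset of $[0,\tau]$. Then every equivalent parameter value has $\tilde\gamma=\gamma$ and $\tilde\mu=\mu$. Moreover, $(\tilde\beta,\tilde\psi,\tilde\lambda,\tilde a)=(\beta,\psi,\lambda,a)$ in each of the following cases:
\begin{itemize}
\item[(a)] $\beta$ and $\tilde\beta$ are constant in time;
\item[(b)] $Q$ is scalar.
\end{itemize}
\end{theorem}

Thus the mortality of the exposed can be recovered although no one is ever known to be exposed. In case (b), three overall survival curves determine all three baseline transition hazards of an illness-death model. The follow-up may be arbitrarily short.

The mechanism is visible in \eqref{Eq:ODE}. For the three groups, $\log|S_j'(t)+g\mu(t)S_j(t)|$ must be an affine function of $r_j$. Early mortality determines the $r_j$ up to an affine map, so this is one equation for $\mu(t)$ at each $t$. The equation may have other roots. We exclude them using the strict convexity of \eqref{Eq:Odds} in $r$ and the fact that everyone is unexposed at baseline.

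\subsection{Two groups}

The number three cannot be lowered.

\begin{proposition}
\label{Prop:Two}
Let $Z$ be absent and $Q\in\{0,1\}$. For any two nonzero constants $\beta$ and $\tilde\beta$, there are equivalent parameter values with these exposure effects and with $\psi\ne0$, $\tilde\psi\neq0$.
\end{proposition}

In the aspirin study, pre-diagnosis aspirin use is a binary covariate that enters only the calibration model. On its own, such a covariate need not distinguish benefit from harm.

\subsection{Covariates that enter both models}

Assumption (A3) fails when, for example, a single covariate affects both $V$ and $T$. The next result covers this situation.

\begin{theorem}
\label{Thm:Seven}
Assume (A1)--(A2), and let $\beta$ be a nonzero constant. Suppose that $\mathcal W$ yields at least seven distinct risk profiles, or at least four distinct profiles on a line in the $(r,g)$ plane. An equivalent parameter value with a constant effect $\tilde\beta\ne\beta$ exists if and only if $\beta>0$ and, for some constant $c>0$ with $c\ne e^\beta-1$,
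\begin{equation}
\label{Eq:Twin}
a(t)\,r=c\,\lambda(t)\,g\qquad\text{for all }t\in[0,\tau],\ w\in\mathcal W .
\end{equation}
In that case $\tilde\beta=\log(1+c)$.
\end{theorem}

Under the conditions of the theorem, the sign of $\beta$ is always identified, and so is the size of a protective effect. This is true even if $\psi=0$, that is, if no covariate predicts the exposure.

The exception is easy to describe. Under \eqref{Eq:Twin}, the solution of \eqref{Eq:ODE} is
\begin{equation}
\label{Eq:Cox}
S=\frac{\kappa e^{-(1+c)g\Lambda}-c\,e^{-(1+\kappa)g\Lambda}}{\kappa-c},
\end{equation}
which is symmetric in $\kappa$ and $c$. This is the known exchange of two Coxian phases \citep{cumani,rizk}, on the time scale $g\Lambda(t)$. The content of Theorem~\ref{Thm:Seven} is that two arbitrary baseline functions create no other ambiguity in $\beta$.

\section{Asymptotic properties}
\label{Sec:Asy}

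The proof of Theorem~\ref{Thm:Three} uses limits as $t\downarrow0$, so one might expect a slow rate of convergence. We show that the usual rate is attainable. Let $\beta$ be constant, and suppose we have $n$ independent and identically distributed observations, with counting processes $N_i$ and at-risk indicators $Y_i$. We add two assumptions.
\begin{itemize}
\item[(A4)] $W$ is bounded. The Euclidean norm of $(\beta,\gamma,\psi)$, and the supremum norms and Lipschitz constants of $\log\lambda$ and $\log a$, are less than a known constant $K$.
\item[(A5)] $\exp(\psi^TQ)$ is not almost surely equal to an affine function of $Z$.
\end{itemize}
Assumption (A5) holds in both examples given after (A3).

Write $f=\log\lambda$ and $\eta=(\beta,\gamma,\psi,f,A)$, with true value $\eta_0$. Let $\mathcal H$ be the set of parameter values for which the quantities in (A4) are at most $K$. We regard $\mathcal H$ as a subset of the Hilbert space $\mathbb H=\mathbb R^{d}\times L^2[0,\tau]\times L^2[0,\tau]$, and let $e_\beta\in\mathbb H$ be the unit vector of the coordinate $\beta$. Let $J_\eta v$ be the derivative of $\log h_\eta(t\mid w)$ in the direction $v\in\mathbb H$; its form is given in \eqref{Eq:J}. The information operator $\mathcal I$ on $\mathbb H$ is defined by
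\begin{equation}
\label{Eq:Info}
\langle\mathcal Iv,v'\rangle=E\int_0^\tau Y(t)\,h_{\eta_0}(t\mid W)\,J_{\eta_0}v(t,W)\,J_{\eta_0}v'(t,W)\,dt .
\end{equation}

We use a one-step estimator with sample splitting \citep{schick}. Divide the sample into two halves. On the first half, let $\hat\eta$ maximize
\[
\sum_i\int_0^\tau\{\log h_\eta(t\mid W_i)\,dN_i(t)-Y_i(t)h_\eta(t\mid W_i)\,dt\}
\]
over $\mathcal H$. Let $\hat{\mathcal I}$ be \eqref{Eq:Info} with $\hat\eta$ in place of $\eta_0$ and the average over that half in place of $E$. Put $\hat\phi=J_{\hat\eta}\hat{\mathcal I}^{-1}e_\beta$, or $\hat\phi=0$ if $\hat{\mathcal I}$ is not invertible. Add to the $\beta$-coordinate of $\hat\eta$ the average, over the second half, of
\[
\int_0^\tau\hat\phi(t,W_i)\{dN_i(t)-Y_i(t)h_{\hat\eta}(t\mid W_i)\,dt\}.
\]
Repeat with the halves exchanged, and let $\check\beta$ be the mean of the two results.

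\begin{theorem}
\label{Thm:Eff}
Assume (A1)--(A5), and let the true effect $\beta_0$ be a nonzero constant. Then $\mathcal I$ has a bounded inverse, and
\[
\sqrt n(\check\beta-\beta_0)\xrightarrow{D}N(0,\mathcal V),\qquad \mathcal V=\langle e_\beta,\mathcal I^{-1}e_\beta\rangle\in(0,\infty).
\]
The estimator is regular and semiparametrically efficient for the data described in Section~\ref{Sec:Model}, and $\langle e_\beta,\hat{\mathcal I}^{-1}e_\beta\rangle$ is consistent for $\mathcal V$.
\end{theorem}

Theorem~\ref{Thm:Eff} gives one answer to the consistency question of \cite{nevo}. Under their two models and the conditions above, $\beta$ is estimable at the $\sqrt n$ rate with no assumption about when questionnaires are returned or whether the answers are accurate.

\section{Conclusion}
\label{Sec:Conc}

A PH calibration model is a stronger assumption than its role as an imputation device suggests. Together with the main model and modest covariate variation, it determines the exposure effect from mortality alone. When questionnaires exist, $\check\beta$ offers a check on an analysis based on them.

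We do not suggest that exposure data can be dispensed with in practice. Our results rely on a correct PH calibration model and on the absence of exposure at baseline. They do not cover $\beta=0$, and the limit in Theorem~\ref{Thm:Eff} is for a fixed parameter value. The variance $\mathcal V$ is finite but may be large, and we have not studied finite-sample performance. We also do not know the smallest number that can replace seven in Theorem~\ref{Thm:Seven}, or the attainable rate when (A3) fails.

\appendix
\section*{Appendix}

We begin with three properties of the odds \eqref{Eq:Odds}. Subscripts $r$ denote partial derivatives.

\begin{lemma}
\label{Lem:Odds}
\begin{itemize}
\item[(i)] For $t>0$, $\omega_r>0$ and $\omega_{rr}>0$.
\item[(ii)] As $t\downarrow0$, $\omega\sim rA(t)$, $\omega_r\sim A(t)$ and $\omega_{rr}\sim A(t)^2$, uniformly for $r$ in compact subsets of $(0,\infty)$.
\item[(iii)] If $\beta$ is a nonzero constant and $t>0$, then $\omega$ is strictly monotone in $g$.
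\end{itemize}
\end{lemma}

\begin{proof}
For $s>0$, the function $r\mapsto re^{rs}$ and its first two derivatives are positive on $(0,\infty)$. The factor $\exp\{-g\int_v^t(\mu-\lambda)\}$ in \eqref{Eq:Odds} is positive, does not involve $r$, and is $1+O(t)$ uniformly in $v$. If it is replaced by $1$, then \eqref{Eq:Odds} becomes $e^{rA(t)}-1$. This proves (i) and (ii). In (iii), the factor is strictly monotone in $g$, in the same direction for all $v<t$.
\end{proof}

Since $h(0\mid w)=g\lambda(0)$, assumption (A2) shows that equivalent parameter values always satisfy
\begin{equation}
\label{Eq:Start}
\tilde\gamma=\gamma,\qquad\tilde\lambda(0)=\lambda(0).
\end{equation}

\subsection*{Proof of Theorem~\ref{Thm:Three}}

Use the subscript $j$ for quantities at $w_j$, and let $\mathcal D=\{t\in(0,\tau]:\mu(t)\ne\lambda(t)\}$. For $t\in\mathcal D$, the three values $h_j(t)$ are distinct by \eqref{Eq:Haz} and Lemma~\ref{Lem:Odds}(i). Hence the $\tilde r_j$ are distinct and $\tilde\mu(t)\ne\tilde\lambda(t)$. Applying \eqref{Eq:Haz} and Lemma~\ref{Lem:Odds}(ii) to each parameter value gives
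\[
\frac{r_3-r_2}{r_2-r_1}=\lim_{t\downarrow0,\ t\in\mathcal D}\frac{h_3(t)-h_2(t)}{h_2(t)-h_1(t)}=\frac{\tilde r_3-\tilde r_2}{\tilde r_2-\tilde r_1}.
\]
Therefore $\tilde r_j=\sigma r_j+b$ for constants $\sigma\ne0$ and $b$. Put $B=A-\sigma\tilde A$.

Fix $t\in\mathcal D$. By \eqref{Eq:Haz} and by \eqref{Eq:ODE}, respectively, the ratio $(\tilde\mu-h_j/g)/(\mu-h_j/g)$ equals the two sides of
\begin{equation}
\label{Eq:Ratio}
1+c_1\{1+\omega(t;r_j,g)\}=c_2e^{B(t)r_j},\qquad j=1,2,3,
\end{equation}
where
\[
c_1=\frac{\tilde\mu-\mu}{\mu-\lambda},\qquad c_2=\frac{\tilde\mu-\tilde\lambda}{\mu-\lambda}\,e^{g(\Lambda-\tilde\Lambda)-b\tilde A}\ne0 .
\]
The three odds are distinct, so $c_1=0$ if and only if $B(t)=0$.

Suppose $B(t)\ne0$. The function $F(r)=1+c_1\{1+\omega(t;r,g)\}-c_2e^{Br}$ has three zeros in $[r_1,r_3]$. By Rolle's theorem, $e^{-Br}F'(r)=c_1e^{-Br}\omega_r-c_2B$ has two zeros, and its derivative $c_1e^{-Br}(\omega_{rr}-B\omega_r)$ has one. Let $B_-(t)$ and $B_+(t)$ be the minimum and maximum of $\omega_{rr}/\omega_r$ over $r\in[r_1,r_3]$. We have shown that
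\[
B(t)\in\{0\}\cup[B_-(t),B_+(t)]\qquad\text{for }t\in\mathcal D .
\]
The functions $B_\pm$ are continuous and strictly positive on $(0,\tau]$. Since $\mathcal D$ is dense, the inclusion holds on all of $(0,\tau]$. By connectedness, either $B\equiv0$, or $B_-\le B\le B_+$ throughout $(0,\tau]$.

In the second case Lemma~\ref{Lem:Odds}(ii) gives $B(t)/A(t)\to1$ as $t\downarrow0$. But this ratio tends to $1-\sigma\tilde a(0)/a(0)\ne1$. Hence $B\equiv0$. Then $c_1=0$ on $\mathcal D$, and $\tilde\mu=\mu$ on $[0,\tau]$ by continuity.

In case (a), $e^{\tilde\beta}=\tilde\mu(0)/\tilde\lambda(0)=e^\beta$ by \eqref{Eq:Start}, and so $\tilde\lambda=\lambda$. Equation \eqref{Eq:ODE} now gives $\tilde r\tilde A=rA$ for all $w\in\mathcal W$. By (A2), $\tilde\psi=\psi$ and $\tilde A=A$.

In case (b), relabel the points so that $q_1<q_2<q_3$. The ratio
\[
\frac{e^{\psi q_3}-e^{\psi q_2}}{e^{\psi q_2}-e^{\psi q_1}}=\frac{\int_{q_2}^{q_3}e^{\psi(s-q_2)}ds}{\int_{q_1}^{q_2}e^{\psi(s-q_2)}ds}
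\]
is strictly increasing in $\psi$ and is unchanged by affine maps of the $r_j$. Hence $\tilde\psi=\psi$, so $\sigma=1$ and $\tilde A=A$. By \eqref{Eq:ODE}, both $e^{-g\Lambda}$ and $e^{-g\tilde\Lambda}$ solve the linear equation
\[
y'+g\mu y=e^{r_1A}(S_1'+g\mu S_1),\qquad y(0)=1 .
\]
Thus $\tilde\lambda=\lambda$ and $\tilde\beta=\beta$. \qed

\subsection*{Proof of Proposition~\ref{Prop:Two}}

Take any parameter value satisfying (A1) with effect $\beta$ and $r=e^\psi\ne1$, and index the groups by $q=0,1$. Choose $\tilde r>0$ such that $\tilde\kappa(\tilde r-1)$ has the same sign as $\kappa(r-1)$. By \eqref{Eq:Haz}, $h_1/h_0$ is continuously differentiable, with derivative $\kappa(r-1)a(0)$ at zero. Define
\[
F(t,l,x)=\frac{\tilde\theta-\tilde\kappa e^{H_1(t)-l-\tilde rx}}{\tilde\theta-\tilde\kappa e^{H_0(t)-l-x}}-\frac{h_1(t)}{h_0(t)}.
\]
At the origin, $F=0$, $F_t=-\kappa(r-1)a(0)$, $F_l=0$ and $F_x=\tilde\kappa(\tilde r-1)\neq0$. The implicit function theorem gives a $C^1$ solution $x=G(t,l)$ of $F=0$ near the origin. Let $\tilde\Lambda$ be the local solution of
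\[
\tilde\Lambda'=\frac{h_0}{\tilde\theta-\tilde\kappa\exp\{H_0-\tilde\Lambda-G(t,\tilde\Lambda)\}},\qquad\tilde\Lambda(0)=0,
\]
and put $\tilde A(t)=G(t,\tilde\Lambda(t))$. The derivatives $\tilde\lambda$ and $\tilde a$ are continuous, with
\[
\tilde\lambda(0)=\lambda(0)>0,\qquad \tilde a(0)=\frac{\kappa(r-1)a(0)}{\tilde\kappa(\tilde r-1)}>0 .
\]
They are therefore positive on some interval $[0,\tau']$. By construction, $S_0$ and $S_1$ satisfy \eqref{Eq:ODE} with the new parameters on this interval. That linear equation has a unique solution, so the two parameter values are equivalent on $[0,\tau']$. Rescaling time in both maps $[0,\tau']$ to $[0,\tau]$. \qed

\subsection*{Proof of Theorem~\ref{Thm:Seven}}

If $\kappa>0$ and \eqref{Eq:Twin} holds with $c\neq\kappa$, set $\tilde\kappa=c$ and $\tilde a=\kappa a/c$, and leave the other parameters unchanged. By \eqref{Eq:Cox}, this parameter value is equivalent to the original one.

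For the converse, take an equivalent parameter value with $\tilde\theta\ne\theta$. We use the following fact, which follows by differentiating $k+1$ times and applying Rolle's theorem.
\begin{quote}
(R) If $s\ne0$ and $P,R$ are polynomials of degree at most $k$, not both zero, then $P(x)+e^{sx}R(x)$ has at most $2k+1$ real zeros.
\end{quote}
Also, by Lemma~\ref{Lem:Odds}(ii) and (iii), two distinct profiles have different odds $\omega$ for all small $t>0$. In particular $h/g$ depends on $w$, so $\tilde\kappa\ne0$.

\medskip\noindent\emph{Step 1: an equation satisfied by every profile.}
By \eqref{Eq:Haz} and \eqref{Eq:Start},
\[
\rho:=\frac{\tilde\lambda}{\lambda}=\frac{\theta-\kappa/(1+\omega)}{\tilde\theta-\tilde\kappa/(1+\tilde\omega)}
\]
is continuously differentiable, with $\rho(0)=1$ and $\rho'(0)=\kappa ra(0)-\tilde\kappa\tilde r\tilde a(0)$ for every $w$. Hence $\tilde r=\sigma r+b$ on $\mathcal W$, where $\sigma=\kappa a(0)/\{\tilde\kappa\tilde a(0)\}$ and $b$ is constant.

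On any interval $[0,t_0]$ on which $\tilde\theta\rho\ne\theta$, define
\[
U=\frac{\kappa e^{-g\Lambda-rA}}{\theta-\tilde\theta\rho},\qquad \tilde U=\frac{\tilde\kappa\rho\, e^{-g\tilde\Lambda-\tilde r\tilde A}}{\theta-\tilde\theta\rho}.
\]
The two versions of \eqref{Eq:ODE} read $S'+g\mu S=g(\mu-\tilde\mu)U$ and $S'+g\tilde\mu S=g(\mu-\tilde\mu)\tilde U$. Solving them gives
\[
S=U-\tilde U,\qquad S'=-g\tilde\mu U+g\mu\tilde U .
\]
Differentiating the first identity and comparing with the second yields $L_tU=\tilde L_t\tilde U$, where
\[
L_t(r,g)=\alpha-ar+(\tilde\mu-\lambda)g,\qquad \tilde L_t(r,g)=\tilde\alpha-\tilde a(\sigma r+b)+(\mu-\tilde\lambda)g,
\]
and
\begin{equation}
\label{Eq:Alpha}
\alpha=\frac{\tilde\theta\rho'}{\theta-\tilde\theta\rho},\qquad\tilde\alpha=\frac{\theta\rho'}{\rho(\theta-\tilde\theta\rho)} .
\end{equation}
Put $B=A-\sigma\tilde A$, $\zeta=\Lambda-\tilde\Lambda$ and $M_t=(\tilde\kappa\rho/\kappa)e^{-b\tilde A}\tilde L_t$. Then every profile satisfies
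\begin{equation}
\label{Eq:Key}
L_t(r,g)=e^{B(t)r+\zeta(t)g}M_t(r,g).
\end{equation}
Here $L_t$ and $M_t$ are affine in $(r,g)$, with coefficients continuous in $t$. The coefficient of $g$ in both $L_0$ and $M_0$ is $\tilde\kappa\lambda(0)\ne0$. Finally, $B'(0)=a(0)(1-\kappa/\tilde\kappa)\ne0$ and $\zeta'(0)=0$, so $\zeta=o(B)$ as $t\downarrow0$.

\medskip\noindent\emph{Step 2: among seven profiles, four are collinear.}
Fix seven distinct profiles. By \eqref{Eq:Key}, $(L_t-M_t)/B(t)\to rM_0$ on these points. The restrictions of affine functions form a closed subspace of $\mathbb R^7$, so $rM_0$ agrees there with an affine function. Since $M_0$ has a nonzero coefficient of $g$, the seven points satisfy
\[
(r-r_*)g=P(r)
\]
for a constant $r_*$ and a polynomial $P$ of degree at most two. If $P(r_*)=0$, they lie on two lines, and one of the lines contains four of them.

Suppose $P(r_*)\ne0$. Then the seven values of $x=r-r_*$ are distinct and nonzero, and $g=p_1x+p_0+p_{-1}/x$ with $p_{-1}\ne0$. Multiplying \eqref{Eq:Key} by $x$ gives, at the seven values,
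\[
P_t(x)=e^{sx+y/x}R_t(x),\qquad s=B+p_1\zeta,\quad y=p_{-1}\zeta .
\]
Here $P_t$ and $R_t$ are polynomials of degree at most two with coefficients continuous in $t$, and $R_0(0)=\tilde\kappa\lambda(0)p_{-1}\ne0$. For small $t>0$ we have $s\ne0$, and then $y\ne0$ by (R). Expanding $e^{y/x}$ gives, as $t\downarrow0$,
\begin{equation}
\label{Eq:Limit}
\frac1y\Big[P_t(x)-e^{sx}\Big\{R_t(x)+y\,\frac{R_t(x)-R_t(0)}{x}\Big\}\Big]\longrightarrow\frac{R_0(0)}{x}
\end{equation}
at the seven values.

As a function of $x$, the left side of \eqref{Eq:Limit} solves $\partial_x^3(\partial_x-s)^3F=0$. As $s\to0$, the six solutions of this equation with unit initial conditions at $x=0$ converge to $x^k/k!$, $k=0,\dots,5$. Their $7\times6$ matrix of values thus converges to a matrix of full column rank, and the limit in \eqref{Eq:Limit} lies in the column space of that matrix. So a polynomial $\Pi$ of degree at most five equals $1/x$ at seven points. This is impossible, because $x\Pi(x)-1$ is a nonzero polynomial of degree at most six.

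\medskip\noindent\emph{Step 3: the line passes through the origin.}
Under either hypothesis of the theorem, we now have four profiles on a line. For small $t>0$, the function $B(t)r+\zeta(t)g$ is not constant on that line. Otherwise $\tilde U/U$ would be the same at the four points. So would $\omega$, because $1-\tilde U/U=S/U=(1+\omega)(\theta-\tilde\theta\rho)/\kappa$, and we have seen that this is false.

By \eqref{Eq:Key} and (R) with $k=1$, both $L_t$ and $\tilde L_t$ vanish on the line for small $t>0$, and by continuity also for $t=0$. The coefficients of $r$ and $g$ in $L_0$ are nonzero, so the line is $r=mg+r_0$ with $m\ne0$. Thus
\begin{equation}
\label{Eq:Line}
ma=(\tilde\theta\rho-1)\lambda,\qquad \sigma m\tilde a=(\theta-\rho)\lambda,\qquad\alpha=r_0a,\qquad\tilde\alpha=(\sigma r_0+b)\tilde a .
\end{equation}
By \eqref{Eq:Alpha}, $\theta\alpha=\tilde\theta\rho\tilde\alpha$. Substituting \eqref{Eq:Line} gives
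\[
\theta r_0(\tilde\theta\rho-1)=\tilde\theta\rho\,(r_0+b/\sigma)(\theta-\rho).
\]
If $r_0\ne0$, then $\alpha\ne0$ and $\rho'\ne0$, so $\rho$ takes infinitely many values. The last display is then a polynomial identity in $\rho$, and its constant term gives $r_0=0$, a contradiction. Hence $r_0=0$. It follows that $\alpha=\rho'=\tilde\alpha=0$ and $b=0$, and that
\begin{equation}
\label{Eq:Local}
\rho=1,\qquad ma=\tilde\kappa\lambda,\qquad\sigma m\tilde a=\kappa\lambda
\end{equation}
on an initial interval. Since $r=mg$ on the line and $\tilde r=\sigma r$, both $m$ and $\sigma$ are positive. Therefore $\kappa>0$ and $\tilde\kappa>0$.

\medskip\noindent\emph{Step 4: all profiles and all times.}
Let $[0,t_1]$ be the largest initial interval on which \eqref{Eq:Local} holds. On it,
\[
\zeta=0,\qquad B=(\tilde\kappa-\kappa)\Lambda/m,\qquad L_t=M_t=\tilde\kappa\lambda\,(g-r/m).
\]
Since $B(t)r\ne0$ for $0<t\le t_1$, equation \eqref{Eq:Key} forces $r=mg$ for every $w\in\mathcal W$.

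If $t_1<\tau$, the conditions $\tilde\theta\rho\ne\theta$ and $mB+\zeta\ne0$ persist slightly beyond $t_1$. There (R) again gives \eqref{Eq:Line} with $r_0=0$, hence $\rho'=0$ and \eqref{Eq:Local}. This contradicts the choice of $t_1$, so $t_1=\tau$. We obtain \eqref{Eq:Twin} with $c=\tilde\kappa\ne\kappa$. \qed

\subsection*{Proof of Theorem~\ref{Thm:Eff}}

Write $\|\cdot\|$ for the norm of $\mathbb H$ and $\|\cdot\|_\infty$ for the corresponding supremum norm. The symbol $\lesssim$ denotes an inequality up to a fixed constant. Let
\[
d\nu=E\{Y(t)\mid W=w\}\,h_{\eta_0}(t\mid w)\,dt\,dP_W(w).
\]
The density of $\nu$ with respect to $dt\,dP_W$ is bounded above and away from zero. With $J=J_{\eta_0}$, we have $\langle\mathcal Iv,v\rangle=\|Jv\|_\nu^2$, where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

\medskip\noindent\emph{Step 1: smoothness.}
Solving \eqref{Eq:ODE} gives
\begin{equation}
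\label{Eq:Explicit}
h_\eta=g\lambda(\theta-\kappa u),\qquad u=\frac1{1+\omega}=\frac{e^{\kappa g\Lambda(t)-rA(t)}}{1+\kappa g\int_0^t\lambda e^{\kappa g\Lambda-rA}\,ds}=e^{H-g\Lambda-rA}.
\end{equation}
The integral formula does not involve $a$. It defines $h_\eta$ for all continuous $f$ and $A$ uniformly close to the true ones, even if $A(0)\neq0$, and the last equality remains valid for them.

On the convex hull of $\mathcal H$, the denominator in the integral formula equals $Se^{\theta g\Lambda}$ and is bounded away from zero, and $\theta-\kappa u$ lies between $1$ and $\theta$. For $v=(\dot\xi,\dot f,\dot A)$ with $\dot\xi=(\dot\beta,\dot\gamma,\dot\psi)$, the chain rule gives
\begin{equation}
\label{Eq:J}
J_\eta v(t,w)=\dot f(t)+\chi(t,w)\dot A(t)+k_0(t,w)^T\dot\xi+\int_0^t\{k_1(t,s,w)\dot f(s)+k_2(t,s,w)\dot A(s)\}\,ds,
\end{equation}
where $\chi=\kappa r/(1+\theta\omega)$. The coefficients $\chi,k_0,k_1,k_2$ are obtained from $\eta$ by integrations and smooth operations, with denominators bounded away from zero. They are therefore bounded and continuous in their arguments, and Lipschitz in $\eta$ for $\|\cdot\|_\infty$, uniformly on the convex hull. Thus \eqref{Eq:J} is defined for all $v\in\mathbb H$. For $\eta\in\mathcal H$ and $\Delta=\eta-\eta_0$ we obtain, uniformly in $w$,
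\begin{align}
\|(J_\eta-J)v(\cdot,w)\|_{L^2}&\lesssim\|\Delta\|_\infty\|v\|,\label{Eq:Lip}\\
\|\{\log(h_\eta/h_{\eta_0})-J\Delta\}(\cdot,w)\|_{L^2}&\lesssim\|\Delta\|_\infty\|\Delta\|.\label{Eq:Taylor}
\end{align}

\medskip\noindent\emph{Step 2: $\mathcal I$ is invertible.}
As is usual for such operators \citep[e.g.,][]{murphy}, we separate a multiplication operator from a compact one and then prove injectivity.

For no $t\in[0,\tau]$ are the three numbers $\chi(t,w_j)$ all equal. At $t=0$ they are $\kappa r_j$. For $t>0$, equality would make the strictly convex function $r\mapsto1+\theta\omega$ agree with a linear function at three points. Hence $\operatorname{Var}\{\chi(t,W)\}$ is positive and continuous on $[0,\tau]$, and
\[
\|\dot f\|_{L^2}+\|\dot A\|_{L^2}\lesssim\|\dot f+\chi\dot A\|_\nu .
\]
The other terms in \eqref{Eq:J} form a Hilbert--Schmidt operator $\mathcal K$, so $\|v\|\lesssim\|Jv\|_\nu+\|\mathcal Kv\|_\nu+|\dot\xi|$. If there were unit vectors $v_n$ with $Jv_n\to0$, this inequality and compactness would give a subsequence converging to a unit vector in the kernel of $J$. It therefore suffices to show that $J$ is injective.

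Let $Jv=0$. The map $w\mapsto Jv(\cdot,w)$ is continuous into $L^2[0,\tau]$, so it vanishes at every $w\in\mathcal W$. The equations at $w_1,w_2,w_3$ form a linear system for $(\dot f(t),\dot A(t))$. Its matrix is continuous and has rank two for every $t$, and its right side is continuous. Hence $\dot f$ and $\dot A$ have continuous versions, for which $Jv(t,w)=0$ everywhere.

The derivatives of $h$ and $H$ in the direction $v$ thus vanish. Differentiate the identity $h/(g\lambda)=\theta-\kappa e^{H-g\Lambda-rA}$ in this direction and divide by $u$. With $\dot\Lambda=\int_0^t\lambda\dot f$ and $\dot r=r\dot\psi^Tq$, the result is
\begin{equation}
\label{Eq:Null}
(\dot\gamma^Tz+\dot f)(1+\theta\omega)+\theta\dot\beta\omega+\kappa\{g\Lambda\dot\gamma^Tz+g\dot\Lambda+\dot rA+r\dot A\}=0 .
\end{equation}
At $t=0$ this reads $\dot\gamma^Tz+\dot f(0)+\kappa r\dot A(0)=0$ on $\mathcal W$. By (A5), $\dot A(0)=0$. Then $\dot\gamma=0$ and $\dot f(0)=0$ by (A2).

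Let $[\,\cdot\,]$ denote the second divided difference, with nodes $r_1,r_2,r_3$, of a quantity evaluated at $w_1,w_2,w_3$. It annihilates affine functions of $r$, so \eqref{Eq:Null} gives
\[
\theta\{\dot f(t)+\dot\beta\}\,[\omega(t)]+\kappa A(t)\,[\dot r]=0 .
\]
By Lemma~\ref{Lem:Odds}, $[\omega(t)]>0$ for $t>0$, and $[\omega(t)]\sim A(t)^2/2$ as $t\downarrow0$. Dividing by $A(t)$ and letting $t\downarrow0$ shows that $[\dot r]=0$. Hence $\dot f+\dot\beta=0$ on $(0,\tau]$. Since $\dot f(0)=0$, we get $\dot\beta=0$ and $\dot f=0$. Now \eqref{Eq:Null} reduces to $A\dot\psi^Tq+\dot A=0$, and (A2) gives $\dot\psi=0$ and $\dot A=0$.

Thus $\|v\|\lesssim\|Jv\|_\nu$, and the self-adjoint operator $\mathcal I$ has a bounded inverse.

\medskip\noindent\emph{Step 3: the initial estimator.}
The set $\mathcal H$ is compact for $\|\cdot\|_\infty$ and has $\epsilon$-entropy $O(1/\epsilon)$, because its functions are uniformly bounded and uniformly Lipschitz. The log-likelihood of one observation is bounded and Lipschitz in $\eta$ for this norm. The corresponding densities therefore have Hellinger bracketing entropy $O(1/\epsilon)$. In a correctly specified model with this entropy, the maximum likelihood estimator converges in Hellinger distance at rate $O_p(n^{-1/3})$ \citep{wong}.

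Put $\Delta=\hat\eta-\eta_0$ and $D=\log(h_{\hat\eta}/h_{\eta_0})$. The Kullback--Leibler divergence of the fitted distribution is $\int(e^D-1-D)\,d\nu$. The likelihood ratios are bounded above and away from zero, so this is at most a constant times the squared Hellinger distance. Since $D$ is bounded, $\|D\|_\nu=O_p(n^{-1/3})$.

Compactness of $\mathcal H$ and Theorem~\ref{Thm:Three}(a) now give $\|\Delta\|_\infty=o_p(1)$. By Step 2 and \eqref{Eq:Taylor}, $\|\Delta\|\lesssim\|D\|_\nu+\|\Delta\|_\infty\|\Delta\|$. Uniformly bounded, uniformly Lipschitz functions on $[0,\tau]$ satisfy $\|\cdot\|_\infty\lesssim\|\cdot\|_{L^2}^{2/3}$. Hence
\begin{equation}
\label{Eq:Rates}
\|\Delta\|=O_p(n^{-1/3}),\qquad\|\Delta\|_\infty=O_p(n^{-2/9}).
\end{equation}

\medskip\noindent\emph{Step 4: the estimated information.}
By \eqref{Eq:Lip} and the Lipschitz continuity of $h_\eta$ in $\eta$, replacing $\hat\eta$ by $\eta_0$ in $\hat{\mathcal I}$ changes it by $O(\|\Delta\|_\infty)$ in operator norm. The result is an average of independent operators with mean $\mathcal I$.

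By \eqref{Eq:J}, each of these operators has two parts. One is Hilbert--Schmidt with bounded Hilbert--Schmidt norm, and its average converges at rate $n^{-1/2}$ by a variance calculation. The other multiplies $(\dot f,\dot A)$ by the matrix $Y_i(t)h_{\eta_0}(t\mid W_i)(1,\chi)^T(1,\chi)$. Each entry of this matrix is the indicator $Y_i(t)$ times a bounded function that is uniformly Lipschitz in $t$. The entries, indexed by $t$, therefore form Donsker classes, and their averages converge uniformly in $t$ at rate $n^{-1/2}$.

Thus $\|\hat{\mathcal I}-\mathcal I\|=O_p(n^{-2/9})$. So $\hat{\mathcal I}$ is invertible with probability tending to one, and the variance estimator is consistent. With $\phi=J\mathcal I^{-1}e_\beta$, we also obtain
\begin{equation}
\label{Eq:Phi}
\|\hat\phi-\phi\|_\nu=O_p(n^{-2/9}).
\end{equation}

\medskip\noindent\emph{Step 5: the one-step correction.}
Let $d\mathcal M_i=dN_i-Y_ih_{\eta_0}\,dt$, and condition on the first half of the sample. For $i$ in the second half,
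\[
\int\hat\phi\,(dN_i-Y_ih_{\hat\eta}\,dt)-\int\phi\,d\mathcal M_i=\int(\hat\phi-\phi)\,d\mathcal M_i+\int\hat\phi\,Y_i(h_{\eta_0}-h_{\hat\eta})\,dt .
\]
The conditional second moment of the right side is at most a constant times $\|\hat\phi-\phi\|_\nu^2+\|\hat\phi\|_\nu^2\|\Delta\|_\infty^2=o_p(1)$. By \eqref{Eq:Taylor}, \eqref{Eq:Rates} and \eqref{Eq:Phi}, its conditional mean is
\[
\int\hat\phi\,(1-e^D)\,d\nu=-\int\phi\,J\Delta\,d\nu+O_p(n^{-5/9})=-\langle e_\beta,\Delta\rangle+o_p(n^{-1/2}).
\]
The leading term cancels the error of the initial estimator of $\beta$. Applying Chebyshev's inequality and averaging over the two halves gives
\[
\sqrt n(\check\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\int_0^\tau\phi(t,W_i)\,d\mathcal M_i(t)+o_p(1).
\]
The summands have mean zero and variance $\|\phi\|_\nu^2=\mathcal V$, which proves asymptotic normality.

Finally, consider directions $v$ for which $\dot f$ is Lipschitz, $\dot A(0)=0$, and $\dot A$ has a Lipschitz derivative. They are dense in $\mathbb H$, and by (A4), $\eta_0+sv\in\mathcal H$ for small $|s|$. The score of this path is $\int Jv\,d\mathcal M$, and its covariance with $\int\phi\,d\mathcal M$ is $\langle e_\beta,v\rangle=\dot\beta$. Scores for the distributions of $W$ and of $C$ given $W$ are orthogonal to $\int\phi\,d\mathcal M$. Hence $\int\phi\,d\mathcal M$ is a gradient of $\beta$. By density, it lies in the closure of the tangent space. It is therefore the efficient influence function, and $\check\beta$ is regular and efficient. \qed

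\end{document}
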